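# One Coefficient per Bit: The Limits of Sparsifying Structured Events in Sensor Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much sparser than a Haar basis can a learned basis be? We answer this question, with sharp leading constants, for two models of network activation. For the latent tree model on $p$ sensors with parameters $\alpha<\beta$, the best orthonormal basis spends $(\beta-\alpha)\log_2p+O(1)$ nonzero coefficients per edge flip. The wavelet basis of any hierarchical clustering, including the true one, spends at least $(\beta-o(1))\log_2p$. For a front that advances through the network, every orthonormal basis needs $\log_2p-O(1)$ coefficients on average, so learning saves only a bounded number over Haar. The method tolerates approximation error. It shows that no real orthonormal system approximates the step functions on $[0,1]$ by $s$ terms with error below $2^{-s/2-O(\log^2s)}$. This identifies $\sqrt2$ as the optimal asymptotic base in Kashin's lower bound $C^{-s}$.

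**Keywords:** Basis learning, Haar wavelets, latent tree model, tight frames, $s$-term approximation

## 1. INTRODUCTION

An event that is invisible at each sensor may stand out after a change of basis. Faulkner, Liu and Krause [4] build a detection system on this idea. They bound its error rates through the sparsification ratio $\|\mathbf x\|_0/\|\mathbf B^T\mathbf x\|_0$ of a binary activation pattern $\mathbf x$, and propose to choose the basis by solving

$$\min_{\mathbf B}\|\mathbf B^T\mathbf X\|_0\quad\text{subject to}\quad\mathbf B\mathbf B^T=\mathbf I,\tag{1}$$

where the columns of $\mathbf X$ are training patterns. Their guarantees concern a fixed Haar basis, and they approach (1) with heuristics. On data from a latent tree, the learned bases outperform the Haar basis of that same tree.

This raises the question of what the optimum of (1) is when data and computation are unlimited. A Haar basis pays about one coefficient for each bit needed to locate a discontinuity. An arbitrary basis could place one vector in many distant parts of the network and arrange cancellations between vectors. To decide whether that helps, we need lower bounds with the correct leading constant.

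Our contributions are:

- The optimum of (1) for the latent tree model, up to $O(1)$ coefficients per edge flip. An explicit basis attains it and improves on hierarchical wavelets by a factor of at least $\beta/(\beta-\alpha)-o(1)$.
- The optimum of (1) for an advancing front, up to $O(1)$ coefficients per pattern. Here the Haar basis attains it.
- The optimal exponential rate of $s$-term approximation of step functions, over all real orthonormal systems.

## 2. PROBLEM STATEMENT

All vectors are real, $\log$ has base 2, and $C$ denotes an absolute constant whose value may change. We write $\mathbb 1_c$ for the indicator of a set $c$ of sensors, and $\mathbb 1$ for the all-ones vector.

**Admissible transforms.** A *frame* is a finite or countable family of columns $\mathbf b_i\in\mathbb R^p$ with $\mathbf B\mathbf B^T=\mathbf I$. Orthonormal bases are the square case. The map $\mathbf B^T$ preserves inner products, and $\|\mathbf b_i\|\le1$. Restricting every column to a subset of the sensors gives another frame. We minimize $\mathbb E\|\mathbf B^T\mathbf x\|_0$, the population version of (1).

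**The latent tree model.** We use the formulation of Singh, Nowak and Calderbank [14], on which [4] builds. Fix $d\ge2$ and $0<\alpha<\beta<1$. The sensors are the $p=d^L$ leaves of a $d$-ary tree, numbered from left to right. Nodes above level $\ell_0=\lceil\alpha L/\beta\rceil$ have value 0. Each node at a level $\ell\ge\ell_0$ *flips* the value of its parent, independently, with probability $q_\ell=1/(1+d^{\beta\ell})$. The leaf values form $\mathbf x$. The expected number of flips is

$$\Phi=\sum_{\ell=\ell_0}^Ld^\ell q_\ell=(1+o(1))\frac{p^{1-\beta}}{1-d^{\beta-1}}.$$

**Advancing fronts.** A wave from a fixed source reaches the sensors in a fixed order. Its snapshots are $\mathbf f_t=\mathbb 1_{\{1,\dots,t\}}$, and we take $t$ uniform on $\{1,\dots,p\}$.

**Block Haar bases.** The intervals of scale $j$ are the nonempty sets $((a-1)2^j,a2^j]\cap\{1,\dots,p\}$, for integers $a$. The orthonormal basis $\mathbf B_\kappa$ contains the normalized indicators of the intervals of scale $\kappa$. It also contains a unit vector proportional to $\mathbb 1_c/|c|-\mathbb 1_{c'}/|c'|$ whenever an interval of scale $j\le\kappa$ splits into two intervals $c,c'$ of scale $j-1$. Taking $\kappa=\lceil\log p\rceil$ gives the ordinary Haar basis.

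## 3. SPARSIFYING LATENT TREE EVENTS

The latent tree makes two competing demands on a basis. Most flips occur near the leaves, and favor vectors with small support. Most active sensors lie in large clusters, and favor vectors with large support. The following theorem gives the best compromise. All proofs are in the appendix.

**THEOREM 1.** *Let $\mathbf x$ follow the latent tree model. As $p\to\infty$,*

$$\inf_{\mathbf B}\mathbb E\|\mathbf B^T\mathbf x\|_0=\Phi\big((\beta-\alpha)\log p+O(1)\big),$$

*whether the infimum is over orthonormal bases or over all frames. The basis $\mathbf B_\kappa$ with $\kappa=\lceil(\beta-\alpha)\log p\rceil$ attains this estimate. Every orthonormal basis that contains a constant vector has*

$$\mathbb E\|\mathbf B^T\mathbf x\|_0\ge\Phi\big(\beta\log p-2\log\log p-O(1)\big).$$

*The implied constants depend only on $d,\alpha,\beta$.*

The wavelet bases of [4, 14] contain a constant vector, so they are suboptimal whichever clustering is used. For the values $\alpha=0.5$, $\beta=0.95$ in the experiments of [4], they asymptotically use more than twice the necessary number of coefficients. The remedy is to stop merging once blocks contain about $p^{\beta-\alpha}$ sensors.

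Since $\mathbb E\|\mathbf x\|_0=\Theta(p^{1-\alpha})$, the largest achievable value of $\mathbb E\|\mathbf x\|_0/\mathbb E\|\mathbf B^T\mathbf x\|_0$ is $\Theta(p^{\beta-\alpha}/\log p)$. In this sense no basis removes the logarithm in Theorem 2 of [4].

The lower bound rests on an uncertainty principle, Lemma 2. If $\mathbb 1$ has $k$ nonzero coefficients, then any $N$ disjoint clusters have on average at least $\log(N/k)$ further ones.

## 4. SPARSIFYING ADVANCING FRONTS

The Haar basis represents each $\mathbf f_t$ with at most $\lceil\log p\rceil+1$ coefficients. For fronts, learning cannot do appreciably better.

**THEOREM 2.** *For every $p$ and every frame of $\mathbb R^p$,*

$$\frac1p\sum_{t=1}^p\|\mathbf B^T\mathbf f_t\|_0\ge\log p-C.$$

Equivalently, suppose a Gaussian random walk of length $p$ is written as a linear function of independent standard Gaussians. Its value at a uniformly random time then involves at least $\log p-C$ of them on average. Lévy's midpoint construction matches this up to the additive constant.

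**The missing factor of two.** Applying the uncertainty principle to the differences $\mathbf f_t-\mathbf f_{t-1}$ gives at best $\frac12\log p$, because consecutive snapshots may use different columns. The proof must show that such changes of support bring no benefit.

We sample short windows about $D$ sensors apart. A dimension argument shows that nearly $p/D$ columns must take both signs on the sample. Small coefficients can be ignored in this argument, and large ones usually persist across a window. Only coefficients of intermediate size are counted twice. Repeating the argument with shorter windows makes the effect of this double counting decay geometrically. Integrating over $D$ then gives the sharp constant.

**Approximate sparsity.** Noise-tolerant learning, such as the SLSA formulation in [4], asks only that each pattern be close to a sparse vector. This freedom does not change the leading term.

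**THEOREM 3.** *(i) Let $p\ge4$ and let $\mathbf B$ be a frame of $\mathbb R^p$. If every $\mathbf B^T\mathbf f_t$ is within Euclidean distance 1 of a vector with at most $s$ nonzero entries, then*

$$s\ge\log p-C(\log\log p)^2.$$

*(ii) For a real orthonormal system $\Psi$ in $L^2[0,1]$, let $\sigma_s(\Psi)$ be the supremum over $t\in[0,1]$ of the distance from $\mathbb 1_{[0,t]}$ to the linear combinations of at most $s$ members of $\Psi$. Then for $s\ge2$,*

$$2^{-s/2-C\log^2s}\le\inf_\Psi\sigma_s(\Psi)\le2^{-(s+1)/2}.$$

The Haar system achieves the upper bound. Thus $(\inf_\Psi\sigma_s(\Psi))^{1/s}\to1/\sqrt2$, even though $\Psi$ may be chosen separately for each $s$.

## 5. RELATED WORK

**Wavelets for detection.** The papers [14] and [4] give upper bounds on the sparsity of latent tree patterns in a hierarchical Haar basis. They give no lower bound over all bases. Theorem 1 supplies one, together with a basis that meets it.

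**Best sparsifying bases.** Bénichou and Saito [1] determine the best sparsifying basis for a single random spike. Pad and Unser [12] prove that Haar-type wavelets outperform sinusoidal bases for non-Gaussian stable processes. They also report numerically that Haar is optimal for Lévy processes with very sparse increments. Their criteria measure statistical dependence and denoising error, and differ from (1).

**Approximation of steps.** The closest predecessor of Theorems 2 and 3 is Kashin's theorem that $\sigma_s(\Psi)\ge C^{-s}$ for every orthonormal system [8, 9]. The Haar rate $2^{-s/2}$ is classical; see [3]. To our knowledge, the gap between these two exponential rates had not been closed. Fredman [5] proves a lower bound of order $p\log p$ on the combined sparsity of two factors of the prefix-sum matrix, without assuming orthogonality. Theorem 2 concerns one factor alone.

**Sparse orthogonal matrices.** Cheon and Shader [2] find the sparsest orthogonal matrices with a full column and relate them to Haar wavelets. Lemma 2 allows the constant vector to be spread over many columns. Its proof uses the classical argument of Hansel [6] and of Katona and Szemerédi [10], in its random-sign form. Lemma 1 is a robust version of the standard bound on obtuse vectors [13, 7]. Counting the columns that split a random sample parallels the analysis of random tries [11].

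## 6. CONCLUSIONS

We determined the optimum of sparsifying basis learning for two event models. For latent trees, the optimum beats hierarchical wavelets by a constant factor, and truncating the hierarchy captures the gain. For fronts, the Haar basis is optimal up to an additive constant and has the best exponential approximation rate.

The results concern sparsity, and do not by themselves rank the resulting detectors. The constants in Theorems 2 and 3 are large and unoptimized. We have not settled whether Haar is exactly optimal for fronts, whether the $\log^2s$ term can be removed, or whether complex bases do better.

## APPENDIX

### A. Two geometric lemmas

Write $a_+=\max(a,0)$.

**LEMMA 1.** *Let $u,w_1,\dots,w_m\in\mathbb R^h$ satisfy $\langle u,w_j\rangle\ge\eta>0$ for all $j$. Then*

$$m\le h+\frac{\|u\|}{\eta}\Big(\sum_{j\ne k}\langle w_j,w_k\rangle_+\Big)^{1/2},$$

*where the sum is over ordered pairs.*

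*Proof.* Assume $m>h$. By shrinking the $w_j$ and rescaling $u$, we may assume $\langle u,w_j\rangle=\eta=1$.

Let $\Gamma$ be the Gram matrix of the $w_j$, and let $\Delta$ be the graph Laplacian with edge weights $\langle w_j,w_k\rangle_+$. The sum in the statement equals $\operatorname{tr}\Delta$. The matrix $Z=\Gamma+\Delta$ has nonpositive off-diagonal entries, and $\Delta$ is positive semidefinite. Hence for every $y$,

$$y^TZy\ge|y|^TZ|y|\ge\Big\|\sum_j|y_j|w_j\Big\|^2\ge\frac{\|y\|_1^2}{\|u\|^2}.$$

So $Z$ is positive definite. For a sign vector $\epsilon$, taking $y=Z^{-1}\epsilon$ and using $\|y\|_1\ge\epsilon^Ty$ gives $\epsilon^TZ^{-1}\epsilon\le\|u\|^2$. Averaging over $\epsilon$ gives $\operatorname{tr}Z^{-1}\le\|u\|^2$.

Choose $m-h$ orthonormal vectors $y$ in the kernel of $\Gamma$. Each satisfies

$$1\le(y^TZy)^{1/2}(y^TZ^{-1}y)^{1/2}=(y^T\Delta y)^{1/2}(y^TZ^{-1}y)^{1/2}.$$

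Summing and applying Cauchy–Schwarz yields $m-h\le(\operatorname{tr}\Delta\cdot\operatorname{tr}Z^{-1})^{1/2}$. □

**LEMMA 2.** *Let $\mathbf B$ be a frame, and let $H$ be a finite index set containing the support of $\mathbf B^T\mathbb 1$. For disjoint nonempty sets $c_1,\dots,c_N$ of sensors, let $s_j$ count the $i\notin H$ with $\mathbf b_i^T\mathbb 1_{c_j}\ne0$. Then*

$$\sum_j2^{-s_j}\le|H|,\qquad\text{and hence}\qquad\sum_js_j\ge N\log\frac N{|H|}.$$

*Proof.* Give each $i\notin H$ an independent uniform sign. Keep $j$ if every nonzero entry of $\mathbf B^T\mathbb 1_{c_j}$ outside $H$ has the assigned sign. This has probability $2^{-s_j}$.

The vectors $\mathbf B^T\mathbb 1_{c_j}$ are orthogonal, so the restrictions to $H$ of the kept ones have pairwise nonpositive inner products. Each restriction has inner product $|c_j|\ge1$ with $\mathbf B^T\mathbb 1$. By Lemma 1, at most $|H|$ are kept. Taking expectations proves the first inequality, and convexity gives the second. □

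### B. The latent tree model

Identify a node $c$ with the set of leaves below it. Write $z_c$ for its value, $q_c$ for its flip probability, and $V_\ell$ for the nodes at level $\ell$. Then

$$\mathbf x=\sum_{c\text{ flipped}}(1-2z_{\mathrm{parent}(c)})\mathbb 1_c.\tag{2}$$

Take $p$ large enough that all $q_c\le1/4$. Define $\omega(\mathbf b)$ as the sum of $q_c$ over the nodes with $\mathbf b^T\mathbb 1_c\ne0$.

**LEMMA 3.** *With $\bar\omega=\min(\omega(\mathbf b),1/4)$, we have $\mathbb P[\mathbf b^T\mathbf x\ne0]\ge\bar\omega(1-\bar\omega)$.*

*Proof.* Let $\mathcal R$ be the set of nodes with $\mathbf b^T\mathbb 1_c\ne0$. If exactly one of them flips, then $\mathbf b^T\mathbf x\ne0$ by (2). That event has probability at least $\omega(1-\omega)$, which settles the case $\omega\le1/4$.

Otherwise list $\mathcal R$ from deepest to shallowest, and take an initial segment $\mathcal R'$ whose flip probabilities sum to some $\omega'\in[1/4,1/2]$. Condition on all flips outside $\mathcal R'$. No node of $\mathcal R\setminus\mathcal R'$ has an ancestor in $\mathcal R'$, so the total contribution of these nodes to $\mathbf b^T\mathbf x$ is now fixed.

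If that contribution is nonzero, it suffices that no node of $\mathcal R'$ flips, which has probability at least $1/2$. If it is zero, it suffices that exactly one flips, which has probability at least $\omega'(1-\omega')\ge3/16$. □

**Proof of Theorem 1.** Summing geometric series gives

$$\sum_{\ell\ge\ell_0}(L-\ell)d^\ell q_\ell=O(\Phi),\qquad q_{\ell_0}=\Theta(p^{-\alpha}),\qquad\sum_{\ell\ge\ell_0}q_\ell=O(p^{-\alpha}).$$

*Upper bound.* Level $\ell$ consists of $N=d^\ell$ intervals of length $m=d^{L-\ell}$. There are at most $N+p/2^j$ intersecting pairs of such a cluster and an interval of scale $j$. Also, each cluster has nonzero inner product with at most two wavelets of scale $j$. Therefore

$$\sum_{c\in V_\ell}\|\mathbf B_\kappa^T\mathbb 1_c\|_0\le N+\frac p{2^\kappa}+N\sum_{j=1}^\kappa\Big(1+\min\big(1,\tfrac m{2^j}\big)\Big)\le N(\kappa+\log m+3)+\frac p{2^\kappa}.$$

Multiply by $q_\ell$ and sum over $\ell$. By (2),

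$$\mathbb E\|\mathbf B_\kappa^T\mathbf x\|_0\le\Phi(\kappa+O(1))+O(p^{1-\alpha}2^{-\kappa}).$$

The last term is $O(\Phi)$ for the stated $\kappa$.

*Lower bound.* Put $\Lambda=\log p\ge4$ and $S=\mathbb E\|\mathbf B^T\mathbf x\|_0$. We may assume $S\le\Phi\Lambda$. Call $i$ *large* if $\omega(\mathbf b_i)>1/\Lambda$, and *small* otherwise. Let $k_0$ be the number of large indices, and let $s_c$ count the small $i$ with $\mathbf b_i^T\mathbb 1_c\ne0$. Lemma 3 gives $k_0\le\frac43\Phi\Lambda^2$ and

$$W:=\sum_cq_cs_c=\sum_{i\text{ small}}\omega(\mathbf b_i)\le\frac S{1-1/\Lambda}\le S+2\Phi.$$

Let $H$ consist of the large indices and the support of $\mathbf B^T\mathbb 1$, and put $k=|H|$. Each small index in $H$ is counted by some $s_c$ with $c\in V_{\ell_0}$. So level $\ell_0$ contributes at least $q_{\ell_0}(k-k_0)$ to $W$; in particular $k$ is finite. Applying Lemma 2 to each deeper level gives

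$$W\ge\Phi'\log(p/k)-O(\Phi)+q_{\ell_0}(k-k_0),\tag{3}$$

where $\Phi'=\Phi-d^{\ell_0}q_{\ell_0}=\Phi(1-p^{-\Omega(1)})$.

Write $k=yp^{1-\beta+\alpha}$. Then $q_{\ell_0}k_0=o(\Phi)$, and $q_{\ell_0}k\ge\gamma y\Phi'$ for a constant $\gamma>0$. Thus

$$W\ge\Phi'\big((\beta-\alpha)\log p+\gamma y-\log y\big)-O(\Phi).$$

Since $\gamma y-\log y$ is bounded below, the first claim follows. If $\mathbf B$ is an orthonormal basis containing a constant vector, then $k\le k_0+1=O(p^{1-\beta}\Lambda^2)$, and (3) gives the last claim. □

### C. A lower bound at one scale

Let $\phi(\xi)=(1-e^{-\xi/2})^2$ for $\xi\ge0$. This function is increasing and 1-Lipschitz, and $\phi(\xi)\le\xi^2/4$. We use three more properties:

$$(1-e^{-\xi})(1-e^{-\xi'})\le\phi(\xi+\xi'),\tag{4}$$

$$\phi(2\xi-\xi')\le4\phi(\xi)-3\phi(\xi')\qquad(0\le\xi'\le\xi),\tag{5}$$

$$\int_0^\infty\phi(a/D)\,dD=a\ln2.\tag{6}$$

Inequality (4) follows from AM–GM and the concavity of $1-e^{-\xi}$. For (5), the function $h=\sqrt\phi$ is concave, so $h(2\xi-\xi')\le2h(\xi)-h(\xi')$. Square this and use $h(\xi)\ge h(\xi')$. For (6), substitution and integration by parts give the Frullani integral $a\int_0^\infty(e^{-\xi/2}-e^{-\xi})\,d\xi/\xi$.

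Now let $\mathbf B$ be a frame of $\mathbb R^n$, and let $F_i:\{0,\dots,n\}\to\mathbb R$ have increments $F_i(t)-F_i(t-1)=\mathbf b_i(t)$. Given sets $A_i\subseteq\{0,\dots,n\}$, define

$$A_i(\tau)=\{t\in A_i:|F_i(t)|>\tau\},\qquad H_0=\{i:A_i\cap\{0,n\}\ne\emptyset\}.$$

Write $a_i=|A_i|$ and $a_i(\tau)=|A_i(\tau)|$.

**LEMMA 4.** *Suppose real numbers $M\ge2$, $K\ge1$, $\rho\ge0$, $D$ and an integer $R\ge1$ satisfy:*

*(a) $\sum_{i:\,t\notin A_i}F_i(t)^2\le\rho^2$ for every $t$;*

*(b) $\sum_i\min(a_i,MD)\le Kn$;*

*(c) $M^{4R}\le D\le n$ and $\rho n\le(DM^{-4R})^{3/2}$.*

*Put $\tau_r=\sqrt D\,M^{-4r-1}$. Then*

$$\sum_{i\notin H_0}\phi\Big(\frac{a_i(\tau_R)}D\Big)+\sum_{i\in H_0}\min\Big(1,\frac{2a_i}D\Big)\ge\frac nD\Big(1-\frac{CK}M-\Big(\frac34\Big)^R\Big).$$

*Proof.* Let $Q$ denote the sum over $H_0$. Call an index $i\notin H_0$ *heavy* if $a_i>MD$, *light* if $a_i<D/M$, and *medium* otherwise. By (b), finitely many $A_i$ are nonempty, at most $Kn/(MD)$ indices are heavy, and at most $KMn/D$ are medium. Define

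$$X_r=\sum_{i\text{ medium}}\phi(a_i(\tau_r)/D).$$

We will prove, for $1\le r\le R$, that

$$4X_r-3X_{r-1}\ge Y:=\frac nD\Big(1-\frac{CK}M\Big)-Q.\tag{7}$$

This says $Y-X_r\le\frac34(Y-X_{r-1})$. Since $Y-X_0\le n/D$, the lemma follows by iteration.

*Step 1: windows.* Fix $r$, and put $\tau=\tau_r$ and $g=\lceil DM^{2-4r}\rceil$. Condition (c) gives

$$M^3\sqrt D\,\tau\le g\le2M^3\sqrt D\,\tau\le\frac{2D}{M^2},\qquad\rho n\le\frac{g^{3/2}}{M^3},\qquad\rho\le\sqrt D\,M^{-6R}\le\tau.\tag{8}$$

By (a), it follows that $|F_i(t)|\le\tau$ whenever $t\notin A_i(\tau)$.

For $t\in P=\{0,\dots,n-g\}$, let $v_t=\mathbf B^T\mathbb 1_{(t,t+g]}/g$, so that $v_t(i)=(F_i(t+g)-F_i(t))/g$. Let $u=\mathbf B^T\mathbb 1$. Then

$$\|u\|=\sqrt n,\qquad\|v_t\|=g^{-1/2},\qquad\langle u,v_t\rangle=1,\qquad\sum_{t\in P}v_t(i)^2\le1.$$

The last bound follows from Jensen's inequality and $\|\mathbf b_i\|\le1$. Moreover $v_t\perp v_{t'}$ when $|t-t'|\ge g$.

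Let $W_i=\{t\in P:t\in A_i\text{ or }t+g\in A_i\}$, so $|W_i|\le2a_i$. By (a),

$$\sum_{i:\,t\notin W_i}v_t(i)^2\le(2\rho/g)^2,\qquad\sum_{i\notin H_0}u(i)^2\le4\rho^2.\tag{9}$$

For medium $i$, define $U_i\subseteq W_i$ in the same way with $A_i(\tau)$ in place of $A_i$. For all other $i$, set $U_i=W_i$.

*Step 2: sampling.* Put each $t\in P$ into $T_0$ independently with probability $\theta=1-e^{-1/D}\le1/D$. Let $T$ consist of the points of $T_0$ with no other point of $T_0$ at distance less than $g$. Then

$$\mathbb E|T|\ge(n-g)\,\theta\,(1-2g/D)\ge\frac nD\Big(1-\frac8{M^2}\Big).$$

Let $H$ consist of:

- all heavy indices;
- the $i\in H_0$ for which $W_i$ meets $T_0$;
- the light or medium $i$ for which $v_t(i)$ takes both a positive and a negative value on $T_0\cap U_i$.

By (4), an index qualifies in the third way with probability at most $\phi(|U_i|/D)$. For light $i$ this is at most $(a_i/D)^2\le a_i/(MD)$. Therefore

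$$\mathbb E|H|\le\frac{2Kn}{MD}+Q+\sum_{i\text{ medium}}\phi(|U_i|/D).$$

*Step 3: the dimension bound.* Let $w_t$ and $u_H$ be the restrictions of $v_t$ and $u$ to $H$. For $t\in T$, every $i\notin H$ satisfies $i\notin H_0$ or $t\notin W_i$. So (8) and (9) give

$$|\langle u_H,w_t\rangle-1|\le\frac{2\rho}{\sqrt g}+\frac{2\rho\sqrt n}g\le\frac4{M^3}\le\frac12.$$

For distinct $t,t'\in T$, orthogonality gives $\langle w_t,w_{t'}\rangle=-\sum_{i\notin H}v_t(i)v_{t'}(i)$. The indices $i\notin H$ fall into three classes.

- Those with $t,t'\in U_i$ contribute at most zero, by the definition of $H$.
- Those with $t\notin W_i$ or $t'\notin W_i$ together contribute at most $4\rho g^{-3/2}\le4/(M^3n)$, by (9).
- The rest are medium and have $t,t'\in W_i$, with at least one of these points in $W_i\setminus U_i$.

On $W_i\setminus U_i$ we have $|v_t(i)|\le2\tau/g$. Also $\sum_{t\in W_i}|v_t(i)|\le\sqrt{2a_i}$ by Cauchy–Schwarz. For a given medium $i$, the terms of the third kind, summed in absolute value over all ordered pairs in $P$, are therefore at most

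$$2\cdot2a_i\cdot\frac{2\tau}g\cdot\sqrt{2a_i}\le\frac{12a_i}{M^2}.$$

Here we used $a_i\le MD$ and (8). A given pair lies in $T$ with probability at most $D^{-2}$, so

$$\mathbb E\sum_{t\ne t'\in T}\langle w_t,w_{t'}\rangle_+\le\frac1{D^2}\Big(\frac{4n}{M^3}+\frac{12Kn}{M^2}\Big)\le\frac{16Kn}{M^2D^2}.$$

Lemma 1 with $\eta=1/2$, followed by Jensen's inequality, gives $\mathbb E|T|\le\mathbb E|H|+8\sqrt K\,n/(MD)$. Combining this with Step 2,

$$\sum_{i\text{ medium}}\phi(|U_i|/D)\ge\frac nD\Big(1-\frac{CK}M\Big)-Q.\tag{10}$$

*Step 4: large coefficients persist.* Fix a medium $i$. Let $I_i$ be the set of $t\in P$ with both $t$ and $t+g$ in $A_i(\tau)$. Then $|U_i|\le2a_i(\tau)-|I_i|$.

A point $t\in A_i(\tau_{r-1})$ lies in $I_i$ unless $t\notin P$ or $|F_i(t+g)|\le\tau$. The first exception covers at most $g\le2D/M^2$ points. The second forces

$$|v_t(i)|\ge\frac{(M^4-1)\tau}g\ge\frac M{4\sqrt D},$$

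and so covers at most $16D/M^2$ points. Hence

$$|U_i|\le2a_i(\tau_r)-a_i(\tau_{r-1})+18D/M^2.$$

Apply (5) and the Lipschitz bound, and sum over the at most $KMn/D$ medium indices. The left side of (10) is then at most $4X_r-3X_{r-1}+18Kn/(MD)$. This proves (7). □

### D. Fronts and step functions

Throughout this section, $F_i(t)=\mathbf b_i^T\mathbf f_t$ and $F_i(0)=0$.

**Proof of Theorem 2.** Let $A_i=\{t:F_i(t)\ne0\}$ and $a_i=|A_i|$. We must bound $\sum_ia_i$, which we may assume is finite. Put

$$X(D)=\sum_i\phi(a_i/D),\qquad\mu(D)=\frac1p\sum_i\min(a_i,D).$$

By (6), it suffices to prove $\int_0^\infty X(D)\,dD\ge p(\ln p-C)$.

Let $D_0$ be the largest $D\ge1$ with $\mu(D)\ge7\ln D$. It exists because $\mu$ is continuous and bounded. Since $\phi(1)>1/7$,

$$\int_0^{D_0}X(D)\,dD\ge\phi(1)\sum_i\min(a_i,D_0)\ge p\ln D_0.\tag{11}$$

For larger $D$, set $M=\ln^3D$ and $R=\lceil7\ln\ln D\rceil$, so that $(3/4)^R\le\ln^{-2}D$. There is an absolute constant $D_1$ such that $M\ge2$ and $M^{4R}\le D$ for all $D\ge D_1$.

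Suppose $\max(D_0,D_1)\le D\le p/4$. Choose $n$ uniformly from the last $\lceil\sqrt{Dp}\rceil$ integers of $\{1,\dots,p\}$. Then $n\ge p-\sqrt{Dp}\ge p/2$. Apply Lemma 4 to the first $n$ sensors, with the sets $A_i\cap\{0,\dots,n\}$, $\rho=0$ and $K=14\ln(MD)$. Condition (b) holds because $MD>D_0$.

Write $\xi_i=a_i/D$ and $\psi(\xi)=\min(1,2\xi)-\phi(\xi)\ge0$. By monotonicity of the summands in the lemma,

$$X(D)+\sum_{i:\,n\in A_i}\psi(\xi_i)\ge\frac pD\Big(1-\sqrt{D/p}-\frac C{\ln^2D}\Big).$$

We have $\mathbb P[n\in A_i]\le\xi_i\sqrt{D/p}$. Also $\xi\psi(\xi)\le C\phi(\xi)$, since $\psi(\xi)\le2\xi$ for $\xi\le1$ and $\psi(\xi)\le2e^{-\xi/2}$ for $\xi\ge1$. The sum on the left thus has expectation at most $C\sqrt{D/p}\,X(D)$. It follows that

$$X(D)\ge\frac pD\Big(1-C\sqrt{D/p}-\frac C{\ln^2D}\Big).$$

Both error terms have bounded integral against $dD/D$ on the stated range. Therefore

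$$\int_{D_0}^\infty X(D)\,dD\ge p(\ln p-\ln D_0-C).$$

If the range is empty, this holds trivially for large $C$. Adding (11) completes the proof. □

**Proof of Theorem 3(i).** Put $\Lambda=\log p$. We may assume that $p$ is large and $s\le\Lambda$. For each $t$, choose $S_t$ with $|S_t|\le s$ and $\sum_{i\notin S_t}F_i(t)^2\le1$.

For an integer $n$ with $64\le n\le p/\Lambda$, let $N(n)$ count the pairs $(i,t)$ with $n^{1/3}<|F_i(t)|\le2\sqrt n$. We claim that

$$N(n)\ge p\Big(\frac13\log n-C\log\Lambda\Big).\tag{12}$$

Fix a block $\{t_0,\dots,t_0+n\}\subseteq\{1,\dots,p\}$. We apply Lemma 4 to the sensors $t_0+1,\dots,t_0+n$, the functions $F_i(t_0+\cdot)$, and the sets $A_i=\{0\le t\le n:i\in S_{t_0+t}\}$. Take $\rho=1$, $K=2\Lambda$ and $M=\Lambda^2$.

For $n^{2/3}M^{10}\le D\le n/\Lambda$, let $R=R(D)$ be the largest integer with $n^{2/3}M^{10R}\le D$. Then (a)–(c) hold, $\tau_R\ge n^{1/3}$, and $|H_0|\le2\Lambda$. Hence

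$$\sum_{i\notin H_0}\phi\Big(\frac{a_i(n^{1/3})}D\Big)\ge\frac nD\Big(1-\frac C\Lambda-\Big(\frac34\Big)^{R(D)}\Big)-2\Lambda.$$

Integrate over this range of $D$. We have $\int dD/D=\frac13\ln n-21\ln\Lambda$ and $\int(3/4)^{R(D)}dD/D\le30\ln M$. The other error terms contribute $O(n)$. By (6),

$$\sum_{i\notin H_0}a_i(n^{1/3})\ge n\Big(\frac13\log n-C\log\Lambda\Big).$$

This also holds when the range is empty, since the right side is then negative.

For $i\notin H_0$ we have $|F_i(t_0)|\le1$, so $|F_i|\le1+\sqrt n\le2\sqrt n$ throughout the block. Every pair counted on the left therefore contributes to $N(n)$. Sum over $\lfloor p/(n+1)\rfloor$ disjoint blocks. Since $p(1-1/n-1/\Lambda)\le n\lfloor p/(n+1)\rfloor\le p$, we obtain (12).

Now set $n_0=\lfloor p/\Lambda\rfloor$ and $n_{k+1}=\lfloor n_k^{2/3}/4\rfloor$. Stop at the first $J$ with $n_J<64$; then $J=O(\log\Lambda)$. The ranges $(n_k^{1/3},2\sqrt{n_k}]$ for $k<J$ are disjoint. Each counted pair has $|F_i(t)|>1$, and so $i\in S_t$. Therefore $\sum_{k<J}N(n_k)\le sp$.

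Finally, $\frac13\log n_k\ge\log n_k-\log n_{k+1}-3$. The bounds (12) telescope to

$$s\ge\log n_0-\log n_J-O(J\log\Lambda)\ge\log p-C\log^2\Lambda.\qquad□$$

**Proof of Theorem 3(ii).** Extend $\Psi$ to an orthonormal basis $(\psi_i)$, which cannot increase $\sigma=\sigma_s(\Psi)$. Let $E:\mathbb R^p\to L^2[0,1]$ be the isometry that sends the $j$th unit vector to $\sqrt p\,\mathbb 1_{((j-1)/p,\,j/p]}$. The vectors $\mathbf b_i=E^*\psi_i$ form a frame, and

$$\mathbf b_i^T\mathbf f_t=\sqrt p\,\langle\psi_i,\mathbb 1_{[0,t/p]}\rangle.$$

Part (i) thus applies to every $p\ge4$ with $p\sigma^2\le1$. For such $p$ it gives first $\log p\le Cs$, and then $\log p\le s+C\log^2s$. Hence $\sigma\ge2^{-s/2-C\log^2s}$.

For the upper bound, use the Haar system. The constant function and one wavelet from each of the first $s-1$ levels reproduce the averages of $\mathbb 1_{[0,t]}$ on $2^{s-1}$ equal cells. Only one cell has nonzero error, and the squared error is at most $\frac14\cdot2^{-(s-1)}=2^{-(s+1)}$. □
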